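# A Short Proof of the Low-Rank Characterization of Pseudospectra via Eigenvalue Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudospectra measure how far the eigenvalues of a matrix can move under perturbation, but they are expensive to compute in high dimension. For a matrix $UV^*$ whose factors have $r$ columns, Kostić, Cvetković and Cvetković showed that the pseudospectrum is determined by the smallest eigenvalue of an explicit $2r\times 2r$ matrix. We give a short proof of their theorem in full generality. Their argument already compares a large matrix with a small one by reversing a product. We observe that, if this comparison is made with multiplicities, the rest follows from the fact that $r$ homogeneous linear equations in $r+1$ unknowns have a nonzero solution. No normalization of the factors, matrix polynomial or continuity argument is needed.

## 1. Introduction

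The eigenvalues of a nonnormal matrix may say little about the short-time behavior of the dynamical system it generates, or about the robustness of its stability. Pseudospectra supply this information, and they determine both the distance to instability and the Kreiss constant [7].

**The computational cost.** Deciding whether a point $z$ lies in a pseudospectrum of $A\in\mathbb C^{d,d}$ amounts to evaluating $\sigma_{\min}(zI-A)$. A dense singular value decomposition does this in $\mathcal O(d^3)$ operations, so exact reductions to a smaller dimension are valuable.

**Low-rank structure.** For the eigenvalues of $A=UV^*$, with $U,V\in\mathbb C^{d,r}$, such a reduction is classical, see e.g. [5, 6]. Bounds for the pseudospectra of finite-rank operators appear in [3], and pseudospectra of low-rank perturbations of the identity are used to analyze GMRES in [1]. Kostić, Cvetković and Cvetković [4, Theorem 1] obtained an exact formula: for $d>r$, the number $\sigma_{\min}^2(zI-A)$ is the smallest eigenvalue of a $2r\times2r$ matrix $\mathcal M_{U,V}(z)$ built from $U^*U$, $U^*V$ and $V^*V$.

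**The difficulty.** Reversing a product shows that $\mathcal M_{U,V}(z)$ and $(zI-A)^*(zI-A)$ have the same eigenvalues, except possibly for $|z|^2$. This leaves one question: *why can the exceptional value not be the smallest eigenvalue of just one of the two matrices?* Since $\mathcal M_{U,V}(z)$ is in general not Hermitian, its Rayleigh quotient does not give the answer.

The proof in [4], the only earlier one known to us, first assumes $U^*U=I$ and completes $U$ to a unitary matrix. After reversing the product, it writes the characteristic polynomial of $\mathcal M_{U,V}(z)-|z|^2I$ as the determinant of a Hermitian quadratic matrix polynomial. It then checks semidefiniteness at both ends of $[-|z|^2,0]$ and finds a root by the intermediate value theorem. A second stage reaches general $U$ through full-rank approximations, matrix square roots, a similarity and a limit.

**Contributions of this work.** We keep the reversal of the product and remove all the other steps just listed, by two changes. (i) *A count in place of root finding:* at most $r$ eigenvalues of the large matrix exceed $|z|^2$. The small matrix inherits this bound, and since it has $2r$ eigenvalues, one of them is at most $|z|^2$. (ii) *Arbitrary factors from the start:* we retain the term $U^*U$ in the factorization of [4, Eqs. (9)–(10)], which makes the second stage unnecessary.

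The bound for the large matrix is known. It is a case of Weyl's inequalities and belongs to the characterization of unitary-plus-low-rank matrices by Del Corso, Poloni, Robol and Vandebril [2, Theorem 3; see also Lemma 11]. We reprove it by the usual Courant–Fischer dimension argument. Our contribution is its transfer to $\mathcal M_{U,V}(z)$.

**Paper organization.** Section 2 fixes the notation and recalls the classical fact about reversed products. Section 3 contains the theorem and its proof, followed by a corollary and an example. Section 4 offers closing remarks.

## 2. Background and preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\mathbb R_+=[0,\infty)$, and $\Lambda(A)$ is the spectrum of $A$. Eigenvalues are counted with algebraic multiplicity, and $\lambda_{\min}$ denotes the least eigenvalue of a matrix with real spectrum. For $\varepsilon\ge0$, the $\varepsilon$-pseudospectrum of $A\in\mathbb C^{d,d}$ is

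$$
\Lambda_\varepsilon(A):=\{z\in\mathbb C:\|(zI-A)^{-1}\|^{-1}\le\varepsilon\}=\{z\in\mathbb C:\sigma_{\min}(zI-A)\le\varepsilon\},\tag{1}
$$

where $\|(zI-A)^{-1}\|^{-1}$ is read as $0$ for $z\in\Lambda(A)$.

*Reversed products.* For $X\in\mathbb C^{d,m}$ and $Y\in\mathbb C^{m,d}$, the matrices $XY$ and $YX$ have the same nonzero eigenvalues with the same multiplicities. Indeed,

$$
\begin{bmatrix}I&0\\Y&I\end{bmatrix}
\begin{bmatrix}XY&X\\0&0\end{bmatrix}
\begin{bmatrix}I&0\\-Y&I\end{bmatrix}
=\begin{bmatrix}0&X\\0&YX\end{bmatrix}\tag{2}
$$

is a similarity between two block triangular matrices. The fact goes back to Sylvester. We take this proof from [5, Section 2], which follows [6] in attributing it to Kahan.

By itself, (2) does not identify the least eigenvalues. For instance, $Y=X^*=[1\;\;0]$ gives $\lambda_{\min}(XY)=0$ and $\lambda_{\min}(YX)=1$.

## 3. Pseudospectra of low-rank matrices

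We now prove the characterization of [4]. No assumption is made on the ranks of the factors, and the argument covers $z=0$ and $d<2r$ without change.

**Theorem 1** (Kostić, Cvetković and Cvetković [4])**.** Let $d>r\ge1$, let $U,V\in\mathbb C^{d,r}$, and set $A=UV^*$ and

$$
\mathcal M_{U,V}(z):=\begin{bmatrix}
|z|^2I-z\,U^*V & (|z|^2I-z\,U^*V)\,U^*U\\[2pt]
V^*V & |z|^2I-\bar z\,V^*U+V^*V\,U^*U
\end{bmatrix}\in\mathbb C^{2r,2r}.
$$

For every $z\in\mathbb C$ we have $\Lambda(\mathcal M_{U,V}(z))\subset\mathbb R_+$ and

$$
\mu_{U,V}(z):=\sqrt{\lambda_{\min}\big(\mathcal M_{U,V}(z)\big)}=\sigma_{\min}(zI-A).
$$

Hence $\Lambda_\varepsilon(A)=\{z\in\mathbb C:\mu_{U,V}(z)\le\varepsilon\}$ for every $\varepsilon\ge0$.

*Proof:* Write $\mathcal M=\mathcal M_{U,V}(z)$ and $H=(zI-A)^*(zI-A)$, and let

$$
X=\big[\,V\;\big|\;VU^*U-\bar z\,U\,\big],\qquad
Y=\begin{bmatrix}-z\,U^*\\V^*\end{bmatrix}.
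$$

Multiplying in both orders gives

$$
XY=-z\,VU^*+VU^*UV^*-\bar z\,UV^*=H-|z|^2I,
$$

$$
YX=\begin{bmatrix}
-z\,U^*V & -z\,U^*VU^*U+|z|^2U^*U\\[2pt]
V^*V & V^*VU^*U-\bar z\,V^*U
\end{bmatrix}=\mathcal M-|z|^2I.
$$

By (2), the eigenvalues of $H$ and $\mathcal M$ other than $|z|^2$ agree, with multiplicities. As $H$ is positive semidefinite, $\Lambda(\mathcal M)\subset\mathbb R_+$.

At most $r$ of these common eigenvalues exceed $|z|^2$. Otherwise the corresponding eigenvectors of $H$ would span a space of dimension greater than $r$. Since $V^*$ has $r$ rows, that space would contain a unit vector $x$ with $V^*x=0$, giving the contradiction

$$
|z|^2<x^*Hx=\|zx-UV^*x\|^2=|z|^2.
$$

The orders $d$ and $2r$ both exceed $r$, so each of $H$ and $\mathcal M$ has an eigenvalue that is at most $|z|^2$. Their eigenvalues below $|z|^2$ are the same, and if there are none, both minima equal $|z|^2$. Therefore

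$$
\lambda_{\min}(\mathcal M)=\lambda_{\min}(H)=\sigma_{\min}^2(zI-A),
$$

and the description of $\Lambda_\varepsilon(A)$ follows from (1). $\Box$

The same count also shows what happens without the hypothesis $d>r$, and it identifies further singular values.

**Corollary 1.** For all $d,r\ge1$, $U,V\in\mathbb C^{d,r}$ and $z\in\mathbb C$, we have $\Lambda(\mathcal M_{U,V}(z))\subset\mathbb R_+$ and

$$
\mu_{U,V}(z)=\min\{|z|,\ \sigma_{\min}(zI-UV^*)\}.
$$

Moreover, for $1\le k\le\min\{r,d-r\}$, the $k$-th smallest eigenvalue of $\mathcal M_{U,V}(z)$ is the square of the $k$-th smallest singular value of $zI-UV^*$.

*Proof:* The hypothesis $d>r$ was used only in the last paragraph of the preceding proof. So, for any $d$, the spectrum of $\mathcal M$ lies in $\mathbb R_+$, and the interval $[0,|z|^2]$ contains at least $r$ eigenvalues of $\mathcal M$ and at least $d-r$ eigenvalues of $H$. For either matrix, these are the common eigenvalues below $|z|^2$, followed in increasing order by any copies of $|z|^2$. Both claims follow by comparing the two lists. $\Box$

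**Example 1.** Let $d\ge r$, let $U=V$ consist of the first $r$ columns of $I_d$, and take $z=-1$. Then

$$
H=\operatorname{diag}(4I_r,\,I_{d-r}),\qquad
\mathcal M=\begin{bmatrix}2I_r&2I_r\\I_r&3I_r\end{bmatrix},
$$

and $\mathcal M$ has the eigenvalues $1$ and $4$, each $r$ times. For $d=r$ we get $\mu_{U,V}(z)=1$ but $\sigma_{\min}(zI-UV^*)=2$, so the hypothesis $d>r$ cannot be dropped from Theorem 1. For $d\ne2r$, the two ordered lists of eigenvalues differ at position $\min\{r,d-r\}+1$, so the range of $k$ in Corollary 1 is then sharp.

## 4. Concluding remarks

The low-rank characterization of pseudospectra rests on two elementary facts: reversing a product preserves its nonzero eigenvalues with their multiplicities, and $zI-UV^*$ acts as multiplication by $z$ on the kernel of $V^*$. The large and the small matrix are then handled by one argument, which uses $d>r$ for the former and $2r>r$ for the latter. Since the statement is unchanged, this proof can replace the original one wherever [4, Theorem 1] is used.
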